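\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\IMJ}{\textit{IMJ}}
\newcommand{\SQ}{\tau\textit{-SQ-IMJ}}
\newcommand{\SCC}{\tau\textit{-SCC}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ent}{ent}

\title{Safe Voting on Many Issues:\\ Tight Bounds for Large Electorates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A community that decides several yes/no issues at once can guard against sybils and abstention by requiring a supermajority on each. Meir, Shahaf, Shapiro and Talmon call an outcome $\alpha$-safe if changing or adding an $\alpha$ fraction of honest votes would justify it. They computed the guarantee of the supermajority rule on one issue, and showed by an example that it fails on three. We study how it depends on the number $d$ of issues.

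For a nonatomic population, the worst-case ratio between the $d$-issue and one-issue guarantees is $1,1,\frac32,\frac53,\frac95$ for $d=1,\dots,5$, and $2-d^{-(1/2+o(1))d}$ in general. For $n\to\infty$ honest voters and $d\to\infty$ with $(\ln d)/n\to c$, we give the exact limiting guarantee, under both arbitrary and random participation.

We also obtain the optimal tradeoff among all \emph{issue-wise live} mechanisms, which follow the active honest voters on every issue where they are unanimous. Let $\sigma$ and $\mu$ be the fractions of sybils and absentees, with $2\sigma+\mu<1$. In large electorates with arbitrary participation, the number of issues is irrelevant if $\sigma\le\frac13$. If $\sigma>\frac13$ and $d$ is unbounded but subexponential, the optimal $\alpha$ tends to $(3\sigma+\mu-1)/(2\sigma)$. Finally, for $3\sigma+\mu<1<3\sigma+2\mu$ we find the exponent $c$ at which full safety under random participation is lost, and show that a supermajority Condorcet rule has no such limit.
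\end{abstract}

\section{Introduction}

An online community seldom votes on a single question. A revision of its bylaws or of its software consists of many amendments, each of which is either adopted or left as it is. Every one of these decisions is exposed to \textbf{sybils}, who vote although they should not, and to \textbf{absentees}, who do not vote although they should.

Meir, Shahaf, Shapiro and Talmon~\cite{MSST} address both threats by adding virtual votes for the status quo. Their mechanism is \emph{safe} if it makes only changes that the honest majority supports, and \emph{live} if the active honest voters can bring about any outcome. With a fraction $\sigma$ of sybils and a fraction $\mu$ of absentees, both properties can be had when $3\sigma+2\mu<1$. Under random participation the condition improves to $3\sigma+\mu<1$. Neither condition mentions the number of issues.

\paragraph{Relaxed safety}
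When full safety fails, Meir et al.\ measure the damage by the fraction $\alpha$ of honest votes that must be changed or added to justify the outcome. They compute $\alpha$ for one binary issue and carry the formula over to unordered alternatives, lines and trees. In two domains they find that it does not carry over: multiple referenda, and ranked ballots under a Condorcet rule. The obstacle is that different voters may object to different parts of the outcome. They give an example with three issues, and do not determine the correct bound.

\paragraph{Our results}
For a fixed number $d$ of issues and a nonatomic population, we determine the largest factor by which the one-issue bound can be exceeded. It is the reciprocal of the smallest value above $\frac12$ of a zero-sum game with $0/1$ payoffs and $d$ columns. This factor approaches $2$ superexponentially fast, and nearly worst electorates come from threshold functions that require huge weights.

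When $d$ grows with the number $n$ of honest voters, we express the limiting guarantee as an optimization over three random bits. The formulas for arbitrary and random participation differ only in whether one mutual information is conditioned on turnout.

We also identify an optimal mechanism among those that are live on each issue separately, as the mechanism of~\cite{MSST} is whenever it is live. For $2\sigma+\mu<1$, arbitrary participation and $n\to\infty$, the best $\alpha$ that such a mechanism can offer is as follows, where $x^+=\max\{x,0\}$.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|cc}
 & $\sigma\le\frac13$ & $\sigma>\frac13$\\ \hline
$d\le2$ & $\frac{(3\sigma+2\mu-1)^+}{2(1-\sigma)}$ & $\frac{3\sigma+2\mu-1}{2(1-\sigma)}$\\
$d\to\infty$, $\ln d=o(n)$ & the same & $\frac{3\sigma+\mu-1}{2\sigma}$\\
$d=2^n$ & the same & $\min\left\{\frac12,\frac{3\sigma+\mu-1}{1-\sigma}\right\}$
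\end{tabular}
\end{center}

\subsection{Related Work}

\paragraph{Sybils and the status quo}
Sybil-safety and liveness originate with Shahaf, Shapiro and Talmon~\cite{SST}. The closest work to ours is~\cite{MSST}, from which we take the model, the mechanisms, the one-issue bounds, and the idea of relabeling honest voters as sybils. That paper also shows that in a nonatomic population every homogeneous rule is $\max\{\frac{\mu}{1-\sigma},\frac{\sigma}{1-\mu}\}$-safe with respect to itself. We show that issue-wise majority attains this bound as $d\to\infty$ when $\sigma>\mu$, and can exceed it in finite electorates.

\paragraph{Lobbying}
Changing as few ballots as possible so that every issue passes is the \emph{lobbying} problem of Christian et al.~\cite{CFRS}; see also Bredereck et al.~\cite{Bred}. These papers concern its computational complexity. We ask for its largest possible value when each issue already has a given level of support, and we also allow new voters. A different extremal question, on majority support for a whole bundle of issues, is treated by Fritsch and Wattenhofer~\cite{FW}.

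\paragraph{Weights and sampling}
We rely on the large-weight threshold functions of H\aa stad~\cite{Has} and of Alon and Vu~\cite{AV}. Representing a majority game by its minimax weights is an idea of Peleg~\cite{Pel}. Recent work~\cite{Den} constructs binary systems with prescribed denominators near Hadamard's bound; we do not need it here. Section~\ref{sec:growing} uses the method of types and random covering~\cite{CK}, and Section~\ref{sec:ranked} uses the method of bounded differences~\cite{McD}. Dey and Bhattacharyya~\cite{DB} study how many sampled votes are needed to predict a winner. Safety asks for less, since the mechanism may keep the status quo.

\subsection{Structure of the Paper}
\begin{itemize}
\item Section~\ref{sec:basic} restates relaxed safety as lobbying and identifies an optimal mechanism.
\item Section~\ref{sec:fixed} treats a fixed number of issues in a nonatomic population.
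\item Section~\ref{sec:growing} treats finite electorates in which the number of issues grows.
\item Section~\ref{sec:ranked} turns to ranked ballots, and Section~\ref{sec:discussion} lists open questions.
\end{itemize}

\paragraph{Main notation}
The following symbols recur throughout.
\begin{center}
\fbox{\begin{tabular}{ll}
$S,\ H^+,\ H^-$ & Sybils, active honest voters, passive honest voters\\
$\phi=\frac{1-\sigma-\mu}{1-\sigma}$ & Turnout among the honest voters\\
$\theta$ & Largest share of $H^+$ that can oppose an adopted issue\\
$\theta_0=\frac{\sigma}{1-\sigma-\mu}$ & Smallest $\theta$ compatible with liveness\\
$g=\theta\phi-\frac12$ & Excess of the active opposition over half of $H$\\
$\alpha_d(\theta,\phi)$ & Safety level with $d$ issues and a nonatomic population
\end{tabular}}
\end{center}

\section{The Basic Setting: Multiple Referenda}\label{sec:basic}

\subsection{Preliminaries}

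The issues are $[d]=\{1,\dots,d\}$. An outcome is a set $J\subseteq[d]$ of adopted issues, and the status quo is $\emptyset$. We describe a voter by the set $Z\subseteq[d]$ of issues that she \emph{opposes}. The base rule is issue-wise majority, $\IMJ$, which adopts the issues supported by a strict majority.

The population is $V=S\cup H^+\cup H^-$, and its honest part is $H=H^+\cup H^-$. We take $|S|=\sigma|V|$ and $|H^-|=\mu|V|$, and assume throughout that
\[\sigma>0,\qquad \mu\ge0,\qquad 2\sigma+\mu<1.\]
The last condition says that the active honest voters outnumber the sybils. A mechanism sees the ballots of $V^+=S\cup H^+$, but not which of them are cast by sybils. Under \emph{arbitrary participation}, $H^+$ is any subset of $H$ of size $\phi|H|$. Under \emph{random participation} it is a uniformly random subset of that size.

\paragraph{Quota rules}
For $\theta\in(0,1)$, the rule $Q_\theta$ adopts an issue if at most $\theta|H^+|$ active ballots oppose it. This quota is a fixed share of $|V^+|$.

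For $\tau\in[0,1)$, the mechanism $\SQ$ of~\cite{MSST} adds $\tau|V^+|$ votes for the status quo and applies $\IMJ$. It adopts an issue if fewer than $\frac{1-\tau}2|V^+|$ active ballots oppose it. Apart from ties, it is therefore $Q_\theta$ with
\begin{equation}\label{eq:theta}
\theta=\frac{(1-\tau)(1-\mu)}{2(1-\sigma-\mu)}.
\end{equation}

\subsection{Relaxed Safety as Lobbying}

In this domain, the quantified safety of~\cite{MSST} reads as follows.

\begin{definition}[Relaxed safety]
An outcome $J$ is \emph{$\alpha$-safe} if $J\subseteq\IMJ(H')$ for some population $H'$ with $|H'|\ge|H|$ and $|H'\setminus H|\le\alpha|H|$. It is \emph{safe} if it is $0$-safe.
\end{definition}

From now on we measure groups of voters as fractions of $|H|$, and write $U(j)$ for the mass of the members of $U$ who oppose $j$. We may assume that every new ballot in $H'$ supports all issues. Then $H'$ is obtained by \emph{lobbying} a group $\kappa\subseteq H$ and adding a mass $\eta\ge0$ of further supporters. Hence the infimum of the $\alpha$ for which $J$ is $\alpha$-safe is
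\begin{equation}\label{eq:cost}
\cost(H,J)=\inf\bigl\{|\kappa|+\eta\ :\ 2\bigl(H(j)-\kappa(j)\bigr)<1+\eta\ \text{ for all } j\in J\bigr\}.
\end{equation}
The cost cannot decrease if $J$ grows or if voters oppose more issues. The \emph{safety level} of a mechanism is the supremum of the cost of its outcome over all instances. A lower level is better.

\begin{example}[Four issues]\label{ex:four}
Let $H$ consist of five equal groups, which oppose
\[\{1,2\},\quad\{1,3\},\quad\{1,4\},\quad\{2,3,4\},\quad\{2,3,4\}.\]
Each issue is opposed by $\frac35$ of the voters, so any single issue has cost $\frac1{10}$. Now give the issues the weights $(2,1,1,1)/5$. Every voter opposes weight exactly $\frac35$. Averaging the constraints in~\eqref{eq:cost} with these weights gives $\frac35|\kappa|+\frac12\eta>\frac1{10}$. So the four issues together cost at least $\frac16$.
\end{example}

\subsection{Liveness on Each Issue}

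Liveness as defined in~\cite{MSST} allows the honest voters to coordinate on an entire outcome. Under that definition one can treat the $2^d$ outcomes as unrelated alternatives and demand a supermajority for one of them. The analysis of multiple alternatives in~\cite{MSST} then gives the one-issue safety level. However, this mechanism can reject an amendment that everybody supports because of a dispute over another amendment. Our lower bounds for general mechanisms assume the following stronger property.

\begin{definition}[Issue-wise liveness]
A mechanism is \emph{issue-wise live} if, whenever all of $H^+$ vote the same way on an issue, the outcome agrees with them on that issue.
\end{definition}

The rule $Q_\theta$ is issue-wise live if and only if $\theta\ge\theta_0=|S|/|H^+|$. The mechanism $\SQ$ is issue-wise live if and only if $\theta>\theta_0$, which is the liveness condition $\tau<\frac{1-2\sigma-\mu}{1-\mu}$ of~\cite{MSST}.

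Call an issue $j$ \emph{$\theta$-viable} if $H^+(j)\le\theta\phi$.

\begin{lemma}\label{lem:viable}
The following hold:
\begin{itemize}
\item $Q_\theta$ adopts only $\theta$-viable issues, and adopts all of them if the sybils support every issue.
\item If the sybils support every issue, then every issue-wise live mechanism adopts all $\theta_0$-viable issues.
\end{itemize}
\end{lemma}
\begin{proof}
The first item follows from the definition of $Q_\theta$. For the second, let $j$ be $\theta_0$-viable. At most $|S|$ active ballots oppose $j$. The same ballots therefore arise in an instance where all these opponents are sybils. In that instance $H^+$ is unanimous for $j$, so the mechanism adopts $j$.
\end{proof}

In words, for every honest profile and every set of absentees, $Q_{\theta_0}$ has the smallest worst-case cost among issue-wise live mechanisms. It remains to analyze quota rules.

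\section{A Fixed Number of Issues}\label{sec:fixed}

In this section the population is nonatomic, so a group of voters is a measure on the subsets of $[d]$. The infimum in~\eqref{eq:cost} is then unchanged if the inequalities are made weak.

Let $\alpha_d(\theta,\phi)$ be the safety level of $Q_\theta$ under arbitrary participation.\footnote{This also covers instances with fewer sybils or absentees. There the active honest voters have mass at least $\phi$, and at most a $\theta$ share of them oppose any adopted issue. We may declare a proportional part of them passive.} Under random participation $H^+$ is a scaled copy of $H$, so an issue is viable when $H(j)\le\theta$, and the level is $\alpha_d(\theta,1)$.\footnote{The one-issue formula for random participation in~\cite{MSST} has an extra factor $1-\sigma$, because its proof counts changed votes relative to $|V|$. We always count them relative to $|H|$.}

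Ties do not affect the level. Indeed, lobbying a proportional $\delta/\theta$ share of $H^+$ makes all $\theta$-viable issues $(\theta-\delta)$-viable, so $\alpha_d(\theta,\phi)\le\alpha_d(\theta-\delta,\phi)+\delta/\theta$. Thus $\SQ$ also has level $\alpha_d(\theta,\phi)$, with $\theta$ as in~\eqref{eq:theta}.

\subsection{Safety of Quota Rules}

Example~\ref{ex:four} paired a distribution of voters with weights on the issues. These are optimal strategies in a zero-sum game. For a nonempty family $\calF$ of subsets of $[d]$, define its \emph{value}
\[v(\calF)=\max_{\pi}\min_{j\in[d]}\pi(j)=\min_{w}\max_{Z\in\calF}w(Z).\]
Here $\pi$ is a distribution on $\calF$, $\pi(j)=\Pr_{Z\sim\pi}[j\in Z]$, and $w$ is a distribution on $[d]$. The equality is the minimax theorem.

Let $\Lambda_d$ be the finite set of all such values. It contains $k/d$ for $0\le k\le d$, as the family of $k$-sets shows. Put
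\[\lambda_d=\min\{v\in\Lambda_d: v>\tfrac12\}.\]

\begin{theorem}[Safety bound]\label{thm:fixed}
Let $\theta\in(0,1)$, $\phi\in(0,1]$ and $g=\theta\phi-\frac12$.
\begin{itemize}
\item If $g\le0$, then $\alpha_d(\theta,\phi)=(1-\phi+g)^+$ for every $d$.
\item If $g>0$, then for every $v\in\Lambda_d$ with $v\ge\theta$,
\[1-\phi+\frac gv\ \le\ \alpha_d(\theta,\phi)\ \le\ 1-\phi+\frac g{\max\{\theta,\lambda_d\}}.\]
\end{itemize}
\end{theorem}

For $g>0$ the bounds meet whenever $\theta\le\lambda_d$ or $\theta\in\Lambda_d$. Since $\lambda_1=1$, we recover the one-issue level $\alpha_1=(1-\phi+g)^+$ of~\cite{MSST}. Taking $v=\lceil\theta d\rceil/d$ gives
\begin{equation}\label{eq:limit}
\alpha_\infty(\theta,\phi):=\lim_{d\to\infty}\alpha_d(\theta,\phi)=
\begin{cases}(1-\phi+g)^+&\text{if }g\le0,\\[2pt] 1-\frac1{2\theta}&\text{if }g>0.\end{cases}
\end{equation}

The reason for the two cases is that the most harmful absentees oppose every issue, so lobbying one of them helps on all issues at once. The number of issues matters only when lobbying all absentees is not enough.

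\begin{proof}
\textbf{Upper bounds.}
Only viable issues are adopted. By changing the opinions on the other issues, and by adding opposition, we may assume that $J=[d]$ and $H^+(j)=\theta\phi$ for all $j$. Neither change lowers the cost.

If $g\le0$, lobby passive voters of mass $(1-\phi+g)^+$. The remaining opposition to each issue is at most $\theta\phi-g=\frac12$, as required.

If $g>0$, lobby all passive voters. We still need a group $\kappa\subseteq H^+$ with $\kappa(j)\ge g$ for all $j$. One choice is $\kappa=\frac{g}{\theta\phi}H^+$, of mass $g/\theta$.

For a second choice, we remove voters from $H^+$ in rounds until the removed mass $t$ reaches $2g$. Let $\nu$ be the remaining group. While $t<2g\le2\theta\phi-\phi$, we have
\[\nu(j)\ge\theta\phi-t>\frac{\phi-t}2=\frac{|\nu|}2>0\qquad\text{for all }j.\]
So the support of $\nu$ has value above $\frac12$, and hence at least $\lambda_d$. Take a distribution $\pi$ on this support with $\pi(j)\ge\lambda_d$ for all $j$. Remove the largest multiple of $\pi$ that keeps $\nu\ge0$ and $t\le2g$.

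Each round either reaches $t=2g$ or shrinks the support, so the process ends. The removed group has mass $2g$, and its opposition to each issue is at least $2g\lambda_d$. Scaling it by $1/(2\lambda_d)<1$ gives a suitable $\kappa$ of mass $g/\lambda_d$.

\smallskip\noindent\textbf{Lower bounds.}
If $g\le0$, set $v=1$. In both cases $v\ge\theta$ and $v>\frac12$. Take a family of value $v$ with optimal strategies $\pi$ and $w$. Draw $Z$ from $\pi$, and keep each $j\in Z$ with probability $\theta/\pi(j)$. Let $H^+$ be $\phi$ times the resulting distribution, and let all passive voters oppose every issue.

Every issue is viable, so by Lemma~\ref{lem:viable} the sybils can have all of them adopted. Moreover, $H(j)=\frac12+(1-\phi+g)$ for all $j$, and each active honest voter opposes issues of total weight at most $v$.

Suppose that $(\kappa,\eta)$ is feasible in~\eqref{eq:cost}, where $\kappa$ has passive mass $x\le1-\phi$ and active mass $y$. Averaging the constraints according to $w$ gives
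\begin{equation}\label{eq:dual}
x+vy+\tfrac12\eta\ \ge\ 1-\phi+g.
\end{equation}
Since $\frac12<v\le1$, it follows that
\[v(x+y+\eta)\ \ge\ 1-\phi+g-(1-v)x\ \ge\ v(1-\phi)+g.\]
Dividing by $v$ completes the proof.
\end{proof}

For $\SQ$, the condition $g>0$ reads $\sigma>\mu+\tau(1-\mu)$. This is exactly the range in which, under arbitrary participation, sufficiently many issues are worse than one. For $\tau=0$ and $\sigma>\mu$, the limit~\eqref{eq:limit} equals $\frac\sigma{1-\mu}$. Hence the bound of~\cite{MSST} for homogeneous rules cannot be improved in this range.

\subsection{The Price of $d$ Issues}

Let $\rho_d$ be the supremum of $\alpha_d(\theta,\phi)/\alpha_1(\theta,\phi)$ over all parameters with $\alpha_1(\theta,\phi)>0$. The three-issue example of~\cite{MSST} has ratio $\frac32$.

\begin{theorem}\label{thm:price}
For every $d$ we have $\rho_d=1/\lambda_d$. The first five values are $1,1,\frac32,\frac53,\frac95$, and as $d\to\infty$,
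\[\boxed{\rho_d=2-d^{-(1/2+o(1))d}}\]
\end{theorem}

We use the following theorem of Alon and Vu~\cite{AV}, proved earlier by H\aa stad~\cite{Has} when $k$ is a power of two.
\begin{quote}
For every $k$ there is a function $f(x)=\sign(u\cdot x-t)$ on $\{\pm1\}^k$, with $u\cdot x-t$ never zero, such that every representation of $f$ in this form with integer coefficients has a coefficient of absolute value at least $k^{(1/2-o(1))k}$.
\end{quote}
We also use the largest determinant $\Delta_k$ of a $0/1$ matrix of order $k$. It is nondecreasing in $k$ and at most $k^{k/2}$, and $\Delta_2,\dots,\Delta_6=1,2,3,5,9$; see~\cite{BC}.

\begin{proof}
Theorem~\ref{thm:fixed} gives $\alpha_d\le\alpha_1/\lambda_d$, with equality when $\phi=1$ and $\frac12<\theta<\lambda_d$. Thus $\rho_d=1/\lambda_d$, and it remains to estimate $\lambda_d$.

\smallskip\noindent\textbf{Values are not too close to $\frac12$.}
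The value $v(\calF)$ is the minimum of $v$ subject to $w\ge0$, $\sum_jw_j=1$, and $w(Z)\le v$ for $Z\in\calF$. Take an optimal vertex, and suppose that $w$ has $k$ nonzero coordinates there. These coordinates and $v$ solve a nonsingular system that consists of $\sum_jw_j=1$ and $k$ equations $w(Z)-v=0$. Negating the column of $v$ makes the matrix of this system a $0/1$ matrix. By Cramer's rule, $v$ has denominator at most $\Delta_{d+1}$. Hence
\[\lambda_d-\tfrac12\ \ge\ \frac1{2\Delta_{d+1}}\ \ge\ d^{-(1/2+o(1))d}.\]

\smallskip\noindent\textbf{Small $d$.}
The bound on denominators gives $\lambda_1=\lambda_2=1$, $\lambda_3\ge\frac23$, $\lambda_4\ge\frac35$ and $\lambda_5\ge\frac59$. We know that $\frac23\in\Lambda_3$, and Example~\ref{ex:four} shows that $\frac35\in\Lambda_4$. For $d=5$, take the sets
\[\{1,2\},\quad\{1,3\},\quad\{1,4,5\},\quad\{2,3,4\},\quad\{2,3,5\},\]
with $\pi=(1,1,3,2,2)/9$ and $w=(3,2,2,1,1)/9$. All the numbers $\pi(j)$ and $w(Z)$ equal $\frac59$.

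\smallskip\noindent\textbf{A value just below $\frac12$.}
Take the function $f$ above with $k=d-1$, and put $F(x)=\sign(\sum_{i\le k}u_ix_i-tx_d)$ on $\{\pm1\}^d$. The linear form inside is never zero. After negating some variables and rescaling, $F(x)=\sign(a\cdot x)$ for a distribution $a$ on $[d]$.

Let $\calF=\{Z:a(Z)<\frac12\}$. Its value is $\frac12-\eps$ for some $\eps>0$. Let $\pi$ and $w$ be optimal strategies. Every set or its complement lies in $\calF$, so $F(x)\,(w\cdot x)\ge2\eps$ for all $x$. Round the coordinates of $(d/\eps)w$ to the nearest integers. This changes each inner product by at most $d/2$, whereas its absolute value was at least $2d$. The rounded vector thus represents $F$, and yields an integer representation of $f$. Therefore $d/\eps+1\ge k^{(1/2-o(1))k}$, that is, $\eps\le d^{-(1/2-o(1))d}$.

\smallskip\noindent\textbf{Reflecting the value.}
We have
\[\tfrac12-\eps\le\sum_jw_j\pi(j)=\mathbb E_{Z\sim\pi}\,w(Z)\le\tfrac12-\eps.\]
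So $\pi(j)=\frac12-\eps$ for all $j\in\supp w$, and $w(Z)=\frac12-\eps$ for all $Z\in\supp\pi$. Replace each $Z\in\supp\pi$ by $[d]\setminus(Z\cap\supp w)$. The new sets all have weight $\frac12+\eps$, and under $\pi$ they contain each issue with probability at least $\frac12+\eps$. Their family therefore has value $\frac12+\eps$.

We conclude that $\lambda_d-\frac12=d^{-(1/2+o(1))d}$. The theorem follows, since $2-\rho_d=(2\lambda_d-1)/\lambda_d$.
\end{proof}

\subsection{Optimal Safety-Liveness Tradeoff}

At $\theta=\theta_0$ we have $g=\frac{3\sigma-1}{2(1-\sigma)}$, whose sign does not depend on $\mu$. Lemma~\ref{lem:viable}, Theorem~\ref{thm:fixed} and~\eqref{eq:limit} now give the following.

\begin{corollary}\label{cor:tradeoff}
In a nonatomic population, the best safety level of an issue-wise live mechanism is attained by $Q_{\theta_0}$, and behaves as follows:
\begin{itemize}
\item Under arbitrary participation with $\sigma\le\frac13$ or $d\le2$, it equals $\frac{(3\sigma+2\mu-1)^+}{2(1-\sigma)}$.
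\item Under arbitrary participation with $\sigma>\frac13$, it tends to $\frac{3\sigma+\mu-1}{2\sigma}$ as $d\to\infty$.
\item Under random participation, it tends to $\frac{(3\sigma+\mu-1)^+}{2\sigma}$ as $d\to\infty$.
\end{itemize}
\end{corollary}

In particular, once the sybils exceed one third, the advantage of random over adversarial abstention vanishes as the number of issues grows.

\section{A Growing Number of Issues}\label{sec:growing}

The nonatomic analysis could lobby a proportional share of every type of voter. In a finite electorate with many issues, no small group need be representative on all of them. We now let $H$ consist of $n$ indivisible voters. The parameters $\sigma$ and $\mu$ are rational, and $n$ ranges over the sizes for which $|S|$ and $|H^-|$ are integers. Logarithms are natural, $I$ denotes mutual information, and $\ent$ is the binary entropy function.

\subsection{The Limiting Safety Level}

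We describe a random honest voter by three bits: $T=1$ if she turns out, $L=1$ if she is lobbied, and $X=1$ if she opposes a given issue. Always $\Pr[T=1]=\phi$. For a joint law $P$ of the three bits, put
\[\mathcal I(P)=\begin{cases}I(X;L\mid T)&\text{under arbitrary participation,}\\ I(X;L,T)&\text{under random participation.}\end{cases}\]
For $c\ge0$ and a law $\ell$ of $(T,L)$, define
\begin{align*}
M_c(\ell)&=\max\bigl\{P[X=1,L=0]\ :\ P\text{ extends }\ell,\ \ P[X=1\mid T=1]\le\theta,\ \ \mathcal I(P)\le c\bigr\},\\
\Psi(c)&=\inf_\ell\ \bigl\{\ell[L=1]+(2M_c(\ell)-1)^+\bigr\}.
\end{align*}
In words, we first decide how many active and passive voters to lobby. Then $M_c(\ell)$ is the opposition left on the worst viable issue, and we add enough voters to outvote it.

\begin{theorem}\label{thm:growing}
Fix $\theta\in(0,1)$ and a participation model. Let $n\to\infty$ and $d\to\infty$, with $(\ln d)/n\to c\in[0,\infty)$.
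\begin{enumerate}
\item If $\alpha>\Psi(c)$, then for every honest profile and all sybil votes the outcome of $Q_\theta$ is $\alpha$-safe. This holds for all large $n$ under arbitrary participation, and with probability $1-e^{-\Omega(n)}$ under random participation.
\item If $\alpha<\Psi(c)$, then there are instances in which the outcome of $Q_\theta$ is not $\alpha$-safe. This holds for all large $n$ under arbitrary participation, and with probability $1-o(1)$ under random participation.
\end{enumerate}
Both parts also hold for $\SQ$, with $\theta$ as in~\eqref{eq:theta}. For $\theta=\theta_0$, part~2 holds for every issue-wise live mechanism. Finally, $\Psi(0)$ equals $\alpha_\infty(\theta,\phi)$ under arbitrary participation and $\alpha_\infty(\theta,1)$ under random participation.
\end{theorem}

\begin{proof}
The active set and the lobbied set partition the voters into four cells. Together with the set $O$ of opponents of an issue, this partition determines an empirical law $P$ of $(T,L,X)$, which we call the \emph{type} of the issue.

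Suppose that the cells have sizes $n_i$ and that $O$ is a uniformly random set of a given size. It meets the cells in $o_i$ voters with probability $\prod_i\binom{n_i}{o_i}\big/\binom n{|O|}$. The same formula holds if $O$ is fixed and the partition is uniformly random with the given cell sizes. Since $\frac1{a+1}e^{a\ent(b/a)}\le\binom ab\le e^{a\ent(b/a)}$, this probability is $e^{-nI(X;L,T)+O(\ln n)}$.

Under arbitrary participation we keep $H^+$ fixed, and randomize within $H^+$ and $H^-$ separately. The same computation then gives $I(X;L\mid T)$ in the exponent. So in either model, a type $P$ that is compatible with the prescribed sizes has probability
\begin{equation}\label{eq:types}
e^{-n\mathcal I(P)+O(\ln n)},
\end{equation}
with an absolute implied constant. For given cell sizes there are at most $(n+1)^4$ types.

\smallskip\noindent\textbf{Upper bound.}
Fix $\eps>0$ and a law $\ell$ that is within $\eps$ of the infimum defining $\Psi(c)$. There is $\gamma>0$ with the following property: if the $(T,L)$-marginal of $P$ is within $\gamma$ of $\ell$, and $P[X=1\mid T=1]\le\theta$, and $\mathcal I(P)\le c+\gamma$, then
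\[P[X=1,L=0]\le M_c(\ell)+\eps.\]
Otherwise a limit point of counterexamples as $\gamma\to0$ would contradict the definition of $M_c(\ell)$, because $\mathcal I$ is continuous.

Lobby uniformly random subsets of $H^+$ and of $H^-$, with the sizes prescribed by $\ell$, rounded down. Under random participation this makes the whole partition uniformly random. By~\eqref{eq:types} and a union bound, the probability that some issue has a type with $\mathcal I(P)>c+\gamma$ is at most
\[d\,e^{-(c+\gamma)n+O(\ln n)}=e^{-\gamma n+o(n)}.\]
Outside this event, every viable issue has remaining opposition at most $M_c(\ell)+\eps$. By~\eqref{eq:cost}, the set of all viable issues then has cost at most $\Psi(c)+3\eps+O(1/n)$.

Under arbitrary participation, one successful choice of lobbied voters suffices. Under random participation, the probability that $H^+$ admits no successful choice is at most $e^{-\gamma n+o(n)}$. Lemma~\ref{lem:viable} now gives part~1.

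\smallskip\noindent\textbf{Lower bound for $c>0$.}
Fix $\eps\in(0,1)$. We choose the opponents of the $d$ issues independently at random. Under random participation, each issue gets a uniformly random size and then a uniformly random set of that size. Under arbitrary participation we fix $H^+$, and do the same within $H^+$ and $H^-$ separately.

Consider any active set that the model allows and any lobbied set, and let $\ell$ be their empirical law. Take $P$ attaining $M_c(\ell)$, and multiply the four probabilities $P[X=1\mid T,L]$ by $1-\eps$. For fixed $\ell$, the quantity $\mathcal I$ is convex in these probabilities and vanishes when they are all zero. So the new law has $\mathcal I\le(1-\eps)c$. Now round down the number of opponents in each cell. This gives a type $P'$ with
\begin{gather*}
P'[X=1\mid T=1]\le(1-\eps)\theta,\qquad \mathcal I(P')\le(1-\eps)c+o(1),\\
P'[X=1,L=0]\ge M_c(\ell)-\eps-2/n.
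\end{gather*}
The $o(1)$ term is uniform in $\ell$, since $\mathcal I$ is uniformly continuous.

An issue gets the sizes required by $P'$ with probability at least $(n+1)^{-2}$. By~\eqref{eq:types}, it has type $P'$ with probability at least $e^{-(1-\eps)cn-o(n)}$. The probability that no issue has this type is therefore at most $\exp(-e^{\eps cn-o(n)})$. There are at most $4^n$ partitions, so for large $n$ a single honest profile contains such an issue for every one of them.

In this profile, whoever is lobbied, some viable issue forces $\eta\ge(2M_c(\ell)-1)^+-2\eps-4/n$. Hence the viable issues have cost at least $\Psi(c)-2\eps-4/n$.

\smallskip\noindent\textbf{Lower bound for $c=0$.}
Write $\alpha_\infty$ for $\alpha_\infty(\theta,\phi)$ or $\alpha_\infty(\theta,1)$, according to the model. Fix $d_0$ and a small $\delta>0$. Take the profile from the lower bound of Theorem~\ref{thm:fixed} with $d_0$ issues, parameter $\theta-\delta$, and the smallest admissible $v$. Under random participation use its version with $\phi=1$. Round it to $n$ voters, and leave the other $d-d_0$ issues unopposed.

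For large $n$, every issue is $(\theta-\delta/2)$-viable. Under random participation this holds with probability $1-o(1)$, by Hoeffding's inequality for sampling without replacement~\cite{Hoe}. Inequality~\eqref{eq:dual} holds up to an error $O(1/n)$. Taking $d_0$ large and $\delta$ small therefore makes the cost exceed any given $\alpha<\alpha_\infty$. Together with the upper bound, this implies $\Psi(0)\ge\alpha_\infty$.

For the reverse inequality, put $x=\ell[L=1,T=0]$ and $y=\ell[L=1,T=1]$. Under arbitrary participation, $\mathcal I=0$ means that $X$ and $L$ are independent given $T$, so $M_0(\ell)=1-\phi-x+\theta(\phi-y)$. Take $(x,y)=((1-\phi+g)^+,0)$ if $g\le0$, and $(x,y)=(1-\phi,g/\theta)$ otherwise. Under random participation $M_0(\ell)=\theta(1-x-y)$, and we take $x+y=(1-\frac1{2\theta})^+$. In each case $M_0(\ell)\le\frac12$ and $x+y=\alpha_\infty$. Thus $\Psi(0)=\alpha_\infty$.

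\smallskip
In both lower bounds, let the sybils support every issue. Lemma~\ref{lem:viable} gives part~2 for $Q_\theta$, and for all issue-wise live mechanisms when $\theta=\theta_0$. The issues we used have active opposition strictly below the quota, so $\SQ$ adopts them too. It also satisfies part~1, since it adopts only viable issues.
\end{proof}

\begin{corollary}\label{cor:all}
For $c\ge\ln2$, in both participation models,
\[\Psi(c)=\min\bigl\{\tfrac12,\ (1-\phi+g)^++g^+\bigr\}.\]
\end{corollary}
\begin{proof}
Since $X$ is a single bit, the constraint on $\mathcal I$ is vacuous. With $x$ and $y$ as above, $M_c(\ell)=1-\phi-x+\min\{\theta\phi,\phi-y\}$. We minimize separately for the two terms of this minimum. The first gives $x+y+2(1-\phi+g-x)^+$, whose least value over $0\le x\le1-\phi$ and $y\ge0$ is $(1-\phi+g)^++g^+$. The second gives $x+y+(1-2x-2y)^+$, whose least value is $\frac12$.
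\end{proof}

Setting $\theta=\theta_0$ gives the last row of the table in the introduction. Setting $\tau=\mu=0$ gives $\min\{\frac12,\frac\sigma{1-\sigma}\}>\sigma$. So the bound of~\cite{MSST} for homogeneous rules does need its assumption of a nonatomic population.

\subsection{How Many Issues Can Random Participation Support?}

Suppose that $3\sigma+\mu<1<3\sigma+2\mu$. In this range, safety and liveness on one issue are compatible only because participation is random~\cite{MSST}. Put
\[\psi=\frac{1-3\sigma}{2\mu},\qquad c^*=\ln2-\phi\ent(\theta_0)-(1-\phi)\ent(\psi).\]
Then $\theta_0<\frac12<\psi<1$ and $\phi\theta_0+(1-\phi)\psi=\frac12$. Thus $c^*>0$ is the value of $I(X;T)$ when the active and passive voters oppose an issue at the rates $\theta_0$ and $\psi$. For example, $\sigma=0.2$ and $\mu=0.3$ give $c^*\approx0.034$.

\begin{corollary}\label{cor:capacity}
Assume random participation, $3\sigma+\mu<1<3\sigma+2\mu$, and $(\ln d)/n\to c<\infty$.
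\begin{itemize}
\item If $c<c^*$, then the outcome of $Q_{\theta_0}$ is safe with probability $1-e^{-\Omega(n)}$.
\item If $c>c^*$, then there are $\alpha>0$ and instances on which every issue-wise live mechanism violates $\alpha$-safety with probability $1-o(1)$.
\end{itemize}
\end{corollary}
\begin{proof}
Consider a $\theta_0$-viable issue that at least half of $H$ opposes. Its opposition rates $a$ in $H^+$ and $b$ in $H^-$ satisfy $a\le\theta_0<\psi\le b$. The affine map that sends $a$ to $\theta_0$ and $b$ to $\psi$ has a slope $s\in(0,1]$. It sends $0$ to $\theta_0-sa\ge0$ and $1$ to $\psi+s(1-b)\le1$. It therefore describes a binary channel applied to $X$, and the data processing inequality gives $I(X;T)\ge c^*$. Apply~\eqref{eq:types} with nobody lobbied. Such an issue exists with probability at most $d\,e^{-c^*n+O(\ln n)}$, which proves the first item.

If $c>c^*$, let $X$ depend only on $T$, with rate $\theta_0$ for active voters and a rate slightly above $\psi$ for passive voters. Then for every $\ell$ we have $I(X;L,T)=I(X;T)\le c$, and $\Pr[X=1]=\frac12+\delta$ for a fixed $\delta>0$. So $M_c(\ell)\ge\frac12+\delta-\ell[L=1]$, which gives $\Psi(c)\ge\delta$. Theorem~\ref{thm:growing} completes the proof.
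\end{proof}

\section{Beyond Referenda: Ranked Ballots}\label{sec:ranked}

Now let the voters strictly rank $d+1$ unordered alternatives, one of which is the status quo $r$. We use two rules from~\cite{MSST}. The Condorcet Conservative rule $\textit{CC}$ returns the Condorcet winner if there is one, and $r$ otherwise. The mechanism $\SCC$ returns $p$ if, for every $p'\ne p$, more than $\frac{1+\tau}2$ of the active ballots rank $p$ above $p'$. If there is no such $p$, it returns $r$.

The outcome $r$ is always safe. An outcome $p\ne r$ is $\alpha$-safe if the base rule returns $p$ on some $H'$ as in Definition~1. Throughout this section, $\theta$ is given by~\eqref{eq:theta}.

\begin{proposition}
In a nonatomic population, the safety level of $\SCC$ with respect to $\textit{CC}$ is $\alpha_d(\theta,\phi)$ under arbitrary participation and $\alpha_d(\theta,1)$ under random participation. With respect to any Condorcet-consistent base rule it is at most this large.
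\end{proposition}
\begin{proof}
Fix $p\ne r$, and regard the other $d$ alternatives as issues. A voter opposes issue $j$ if she ranks $j$ above $p$. Every opposition set arises from some ranking, and ranking $p$ first means supporting all issues. Now $\SCC$ returns $p$ exactly when $\SQ$ adopts all issues, and $p$ is the Condorcet winner of $H'$ exactly when $\IMJ(H')=[d]$. As at the start of the proof of Theorem~\ref{thm:fixed}, the safety level of $\SQ$ is determined by the instances in which it adopts all issues. Both claims follow.
\end{proof}

Theorems~\ref{thm:fixed} and~\ref{thm:price} therefore apply to ranked ballots as well. One might expect an analogue of Corollary~\ref{cor:capacity} too, since a union bound over the alternatives loses a factor of $d$. In fact the failure probability has a bound that does not depend on $d$. The reason is that samples which elect different alternatives must be far apart.

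\begin{theorem}\label{thm:ranked}
Assume random participation with $k$ active honest voters, and let $\frac\sigma{1-\mu}<\tau<1$, so that $\theta<\frac12$. For any number of alternatives and any Condorcet-consistent base rule, the outcome of $\SCC$ is safe with probability at least
\[1-3\exp\bigl(-(1-2\theta)^2k/2\bigr),\]
even if the sybils vote after seeing $H^+$.
\end{theorem}
\begin{proof}
In this proof $|\cdot|$ counts voters. Put $\gamma=1-2\theta$ and $\beta=e^{-\gamma^2k/2}$. Let $W_p$ be the family of $k$-sets $K\subseteq H$ in which, for each $p'\ne p$, at most $\theta k$ voters rank $p'$ above $p$. Call $p$ \emph{bad} if it is not the Condorcet winner of $H$. An unsafe outcome requires $H^+\in W_p$ for some bad $p$.

If $p$ is bad, then at least half of $H$ ranks some fixed $p'$ above $p$. Hoeffding's inequality~\cite{Hoe} gives $\Pr[W_p]\le\beta$.

Next, let $K\in W_p$ and $K'\in W_{p'}$, where $p\ne p'$. Each voter in $K\cap K'$ ranks one of $p,p'$ above the other, so $|K\cap K'|\le2\theta k$. Hence $|K\setminus K'|\ge\gamma k$. In particular, the families $W_p$ are disjoint.

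Distribute the families $W_p$ of the bad alternatives between two unions $U$ and $U'$, always adding the next family to the union of smaller probability. Then $|\Pr[U]-\Pr[U']|\le\beta$. It suffices to show that one of the two unions has probability at most $\beta$, and we may assume that neither is empty.

Let $f(K)=\min_{K'\in U}|K\setminus K'|$. Then $f=0$ on $U$ and $f\ge\gamma k$ on $U'$, and exchanging one voter changes $f$ by at most $1$. Reveal the voters of $H^+$ one at a time. For two possible choices of the next voter, swapping their names couples the completed samples so that they differ by at most one exchange. So each increment of the Doob martingale of $f$ has a conditional range of length at most $1$. By the Azuma--Hoeffding inequality~\cite{McD}, each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has probability at most $e^{-2t^2/k}$.

Take $t=\gamma k/2$. If $\mathbb Ef\ge t$ then $\Pr[U]\le\beta$, and otherwise $\Pr[U']\le\beta$.
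\end{proof}

The mechanism $\SCC$ is live for $\tau<\frac{1-2\sigma-\mu}{1-\mu}$~\cite{MSST}. So whenever $3\sigma+\mu<1$, some choice of $\tau$ makes it live and, with high probability, safe, uniformly in the number of alternatives.

\section{Discussion and Outlook}\label{sec:discussion}

A designer who sets the quota by the one-issue formula may underestimate the safety level by a factor of almost two. Five issues already produce a factor of $1.8$. Under arbitrary participation, however, there is no loss in a large electorate as long as $\sigma\le\mu+\tau(1-\mu)$. A live choice of $\tau$ with this property exists whenever $\sigma<\frac13$. For $\sigma>\frac13$ and sufficiently many issues, every issue-wise live mechanism incurs a loss.

Several questions remain open:
\begin{itemize}
\item \textbf{The full curve for fixed $d$}: We have determined the worst-case ratio for every $d$ in terms of $\lambda_d$. The level itself is only bracketed by Theorem~\ref{thm:fixed} when $g>0$, $\theta>\lambda_d$ and $\theta\notin\Lambda_d$.
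\item \textbf{Intermediate notions of liveness}: Voting on whole outcomes avoids the loss, and issue-wise liveness forces it. It would be useful to know the tradeoff when a mechanism must respect only most of the unanimous issues.
\item \textbf{Other base rules}: Our lower bound for ranked ballots is with respect to $\textit{CC}$. Under Copeland or Maximin an alternative can win without beating every rival, so the safety level may be lower.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{MSST} R. Meir, G. Shahaf, E. Shapiro, N. Talmon. Safe voting: Resilience to abstention and sybils. arXiv:2001.05271.
\bibitem{SST} G. Shahaf, E. Shapiro, N. Talmon. Sybil-resilient reality-aware social choice. In \emph{Proc.\ IJCAI}, 2019.
\bibitem{CFRS} R. Christian, M. Fellows, F. Rosamond, A. Slinko. On complexity of lobbying in multiple referenda. \emph{Review of Economic Design} 11, 2007.
\bibitem{Bred} R. Bredereck, J. Chen, S. Hartung, S. Kratsch, R. Niedermeier, O. Such\'y, G. J. Woeginger. A multivariate complexity analysis of lobbying in multiple referenda. \emph{Journal of Artificial Intelligence Research} 50, 409--446, 2014.
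\bibitem{FW} R. Fritsch, R. Wattenhofer. The price of majority support. arXiv:2201.12303, 2022.
\bibitem{Has} J. H\aa stad. On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics} 7, 1994.
\bibitem{AV} N. Alon, V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A} 79, 1997.
\bibitem{Pel} B. Peleg. On weights of constant-sum majority games. \emph{SIAM Journal on Applied Mathematics} 16, 1968.
\bibitem{Den} Positive discrepancy and the denominators of binary matrices. arXiv:2612.28495, 2026.
\bibitem{CK} I. Csisz\'ar, J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd edition. Cambridge University Press, 2011.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
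\bibitem{DB} P. Dey, A. Bhattacharyya. Sample complexity for winner prediction in elections. In \emph{Proc.\ AAMAS}, 2015.
\bibitem{BC} J. Brenner, L. Cummings. The Hadamard maximum determinant problem. \emph{American Mathematical Monthly} 79, 1972.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\end{thebibliography}

\end{document}
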